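# Temperature Can Reorder Bayes-Error Proxies Superlinearly Often: An Exact Law for Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

Khandale [1] showed that the soft-label Bayes-error proxy of a fixed binary classifier increases strictly with the calibration temperature, and summarized the curve by a probit closed form. We ask how much of this regularity survives when two curves are compared, or when several classifiers are averaged.

We construct two classifiers on $n$ test points, with identical decisions and almost identical margins, whose proxy curves cross at least $(1/\pi-o(1))\,n\log n$ times. The probit approximation permits only $2n-1$ crossings. We then determine how many reversals can exceed a resolution $\delta$ when the margins lie in $[1,R]$. For every fixed $R>1$ the maximum has order $\log(1/\delta)\log\log(1/\delta)$. As $\delta\to0$ and $R\to\infty$ with $R=\delta^{-o(1)}$, it equals
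$$\Big(\frac{2}{\pi^2}+o(1)\Big)\log\frac1\delta\,\log\Big(R\log\frac1\delta\Big).$$
In particular, the order $n\log n$ is optimal at exponentially fine resolution. At unlimited resolution we prove an upper bound of $O_R(n^{3/2})$. The same construction makes an ensemble of $2n$ temperature-scaled members change its decision on one input at least $(1/\pi-o(1))\,n\log n$ times.

## 1 Introduction

An estimate of the Bayes error is often used in a comparison: one dataset is said to be harder than another, or one source of labels less ambiguous. The estimator of Ishida et al. [2] makes such comparisons easy, since it only averages $\min\{p,1-p\}$ over a collection of probabilities. When those probabilities are not the true posterior, the average is merely a proxy. Ushio et al. [3] showed that it can mislead even after perfect calibration.

Khandale [1] worked out what temperature scaling [4] does to this proxy. The decisions of the classifier stay fixed, while the proxy climbs monotonically from $0$ to $\frac12$. For well-separated Gaussian logits, replacing the sigmoid by a probit gives a two-parameter formula for the climb. That paper recommends reporting every proxy value together with the mechanism that produced its probabilities.

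These results suggest two improvements. First, although a single value depends on the temperature, the *order* of two values measured at a common temperature might be stable, or change only as often as a count of parameters suggests. Second, some form of monotonicity might extend to ensembles of temperature-scaled members, which appear in the experiments of [1] but not in its theory. Both hopes come down to one question: how many times can two proxy curves cross?

**Contributions.** We show that parameter counting gives the wrong answer, and we find the right one at finite resolution.

- **A superlinear example** (Theorem 1). Two curves built from $n$ margins each can cross $(1/\pi-o(1))\,n\log n$ times. Their probit approximations cannot (Proposition 1).
- **An exact law** (Theorem 2) for the number of reversals larger than $\delta$, with leading constant $2/\pi^2$. An iterated logarithm persists however tightly the margins are clustered.
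- **An upper bound at unlimited resolution** (Theorem 3) of $O_R(n^{3/2})$ crossings.
- **A limit on extensions to ensembles** (Corollary 1). Invariance of decisions and monotonicity of the proxy can both fail superlinearly many times in the number of members.

## 2 Setup

A binary classifier with logit $\ell(X)$ has margin $M=|\ell(X)|$. Write $P$ for the law of $M$, and let $\sigma(z)=1/(1+e^{-z})$. By the margin identity of [1], the proxy at temperature $T>0$ is
$$\beta_P(T)=\mathbb E\min\{\sigma(\ell/T),\,1-\sigma(\ell/T)\}=\int\sigma(-m/T)\,dP(m).$$

An *$n$-point law* is the empirical law of $n$ margins, each of weight $1/n$. We take the margins to lie in $[1,R]$. Only the ratio $R$ matters, because a common factor can be absorbed into $T$. Margins do not constrain the signs of the logits, so any two $n$-point laws come from two classifiers with the same decisions and the same test error.

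For a real function $f$ and $\delta\ge0$, let $N_\delta(f)$ be the supremum of the integers $N$ for which there are points $s_0<\dots<s_N$ at which $f$ alternates in sign and $|f|>\delta$. We call these *reversals of size $\delta$*, and reversals of size $0$ are *crossings*. Define
$$V(\delta,R)=\sup\{N_\delta(\beta_P-\beta_Q):P,Q\text{ are probability laws on }[1,R]\}.$$
Logarithms are natural, and sums over odd $k$ run over $1,3,5,\dots$

## 3 An exact law for crossings

The proofs are in Appendix A. We begin with a change of variables.

**Lemma 1 (Echo identity).** *Put $u=-\log(\pi T)$ and $\phi(u)=\tanh(\pi e^u/2)$. Let $\nu$ be the image of $Q-P$ under $m\mapsto-\log m$. Then*
$$\beta_P(T)-\beta_Q(T)=\tfrac12(\phi*\nu)(u),\qquad \phi(u)=\frac2\pi\sum_{k\text{ odd}}\frac{\operatorname{sech}(u-\log k)}{k}.\tag{1}$$
*Up to translation, every signed measure of total mass zero and total variation at most $2$, supported in an interval of length $\log R$, arises from laws $P,Q$ on $[1,R]$.*

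A pattern placed in $\operatorname{sech}*\nu$ is therefore repeated at the offsets $\log3,\log5,\dots$, at no cost in parameters. We take the pattern to be a narrow pulse of high frequency $\Omega$. Its echoes soon overlap, and the main task is to show that they do not cancel over a stretch of length about $\log\Omega$. The next lemma does this for $J$ equally spaced pulses at once.

**Lemma 2 (Persistent oscillation).** *Fix $\theta>0$ and $\varepsilon\in(0,1)$. There is a constant $C$ with the following property. For an integer $J\ge1$ and a real $\Omega\ge CJ$, set*
$$b(u)=e^{-\theta\Omega u^2}\sin\Omega u,\qquad G(u)=\sum_{j=0}^{J-1}\ \sum_{k\text{ odd}}\frac{b(u-\log(2^jk))}{k}.$$
*Then $G$ has at least*
$$(1-\varepsilon)\,\frac{\Omega}{\pi}\Big(\log\frac{2^J\Omega}{J}-C\Big)$$
*reversals of size $e^{-\varepsilon\Omega}$ in $[0,\log(2^J\Omega)]$.*

Producing one pulse takes only slightly more than $\Omega$ margins.

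**Lemma 3 (A pulse from clustered margins).** *Fix $\alpha\in(0,1)$ and $\eta>0$. There are $c,C>0$ such that the following holds for all large $n$, with $\Omega=n/(1+\alpha)$. There exist $x_1,\dots,x_n\in(0,\eta)$ and real $c_1,\dots,c_n$ with $\sum|c_i|\le e^{Cn}$ and*
$$\Big|\sum_{i=1}^nc_i\operatorname{sech}(u-x_i)-e^{-\Omega u^2}\sin\Omega u\Big|\le e^{-c\Omega}\operatorname{sech}u\qquad(u\in\mathbb R).$$

Test points carry equal weights, so we encode the coefficients $c_i$ as small displacements of the margins.

**Theorem 1 (Superlinear crossings).** *For every $R>1$ and $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, some $n$-point laws $P,Q$ on $[1,R]$ satisfy*
$$N_{e^{-Cn}}(\beta_P-\beta_Q)\ \ge\ \Big(\frac1\pi-\varepsilon\Big)n\log n.$$

The approximation behind the closed form of [1] cannot reproduce this behavior.

**Proposition 1 (Probit curves).** *If $\sigma(z)$ is replaced by $\Phi(\lambda z)$, where $\Phi$ is the standard normal distribution function and $\lambda>0$, then the curves of two $n$-point laws cross at most $2n-1$ times.*

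We next allow any number of test points and fix the resolution instead.

**Theorem 2 (Crossing law).** *Let $0<\delta<1$ and $R>1$, and write $A=\log(1/\delta)$.*

*(a) For all such $\delta$ and $R$,*
$$V(\delta,R)\le\frac1{\pi^2}\,\log\frac4\delta\,\log\Big(16+\frac{16R^2A^2}{\pi^2}\Big).$$

*(b) For each fixed $R>1$, we have $V(\delta,R)=\Theta_R(A\log A)$ as $\delta\to0$.*

*(c) If $\delta\to0$ and $R\to\infty$ with $\log R=o(A)$, then*
$$V(\delta,R)=\Big(\frac2{\pi^2}+o(1)\Big)A\log(RA).$$

In (c), $R$ may grow arbitrarily slowly, so the constant is sharp for the term $A\log A$ as well as for $A\log R$. Taking $\delta=e^{-Cn}$ in (a) shows that the order $n\log n$ in Theorem 1 is optimal at that resolution. Smaller reversals are controlled by the next result.

**Theorem 3 (Unlimited resolution).** *Let $m_1,\dots,m_n\in[1,R]$ and $c_1,\dots,c_n\in\mathbb R$. Unless it vanishes identically, $\sum_ic_i\tanh(m_it/2)$ has at most $C_Rn^{3/2}$ zeros in $t>0$, where $C_R$ depends only on $R$. In particular, the curves of two $n$-point laws on $[1,R]$ cross $O_R(n^{3/2})$ times.*

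**Corollary 1 (Ensembles).** *Fix $R>1$ and $\varepsilon>0$. For all large $n$ there are logits $\ell_1,\dots,\ell_{2n}$ with $1\le|\ell_i|\le R$ such that*
$$\bar p_T=\frac1{2n}\sum_{i=1}^{2n}\sigma(\ell_i/T)$$
*crosses $\frac12$ at least $(1/\pi-\varepsilon)\,n\log n$ times as $T$ varies. At each crossing the ensemble changes its decision, and the proxy $\min\{\bar p_T,1-\bar p_T\}$ has a strict local maximum. For any logits in this range, the number of crossings is $O_R(n^{3/2})$.*

## 4 Numerical size of the effect

The reversals in Theorem 1 are exponentially small, and Theorem 2(a) shows that they have to be. At coarser resolution the same bound is a stability guarantee that needs no model of the logits beyond their range. Table 1 evaluates it, starting from the accuracy $0.018$ reported in [1] for the closed form.

**Table 1.** Upper bound on the number of reversals of size $\delta$, for test sets of any size.

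| Resolution $\delta$ | $R=2$ | $R=10$ | $R=100$ |
|---|---|---|---|
| $0.018$ | 2 | 4 | 6 |
| $10^{-3}$ | 4 | 7 | 11 |
| $10^{-9}$ | 17 | 24 | 35 |

## 5 Related work

The closest work is [1], from which we take the proxy curve and the margin identity. Its theorems concern one curve at a time. Mattei and Loureiro [5] study other monotonicity properties of temperature scaling. They observe that averaging can break them, and they give a non-monotone autoregressive example. Neither paper counts reversals. Ensembles that average probabilities follow Lakshminarayanan et al. [6].

Linear bounds on zeros are classical for totally positive kernels [7], and Proposition 1 is an instance. Schmitt [8] proved rules of signs for radial basis networks, and Li [9] used total positivity to compare probit mixtures with a single sigmoid. For sums of $n$ sigmoids with real slopes, interpolation produces linearly many zeros, while clearing denominators or applying Khovanskii's theory [10] gives upper bounds that are at least exponential. Lezeau and Lotz [11] obtain bounds polynomial in the width under a lattice condition on the weights. We know of no earlier superlinear lower bound for such sums in one variable, even with biases allowed.

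Theorem 2(a) is a direct application of Zolotarev's rational functions, in the form given by Beckermann and Townsend [12]. Moussa [13] used these functions to approximate the sigmoid, viewed as the Fermi–Dirac distribution. What is new in Theorem 2 is that crossings of proxy curves attain the resulting bound. Lemma 1 is the classical partial fraction expansion of $\tanh$, and sums of dilates of this kind appear in Müntz's formula for the zeta function [14]. We also use the Stieltjes inversion formula [15] and Pólya's Wronskian criterion [16].

## 6 Discussion and conclusion

A single proxy curve is monotone, but the difference of two can change sign more often than any fixed multiple of the number of margins. This remains true when all margins agree to within an arbitrarily small fixed percentage. The cause is the sequence of echoes in (1), which the probit approximation removes.

Being close to the Gaussian logit model does not prevent crossings either. Mixing $P$ and $Q$ with the same margin law only multiplies $\beta_P-\beta_Q$ by a constant, so the same crossings occur arbitrarily near that model in total variation.

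Two questions remain open. At unlimited resolution we place the maximum number of crossings between orders $n\log n$ and $n^{3/2}$, and we do not close this gap. For fixed $R$ we determine the order of $V(\delta,R)$ but not its leading constant.

For practice, a common temperature does not by itself make two proxies comparable. A comparison should also report the size of the gap, because that size and the range of the margins limit how often the order can reverse.

## References

[1] S. P. Khandale. The calibration channel determines the Bayes-error proxy: An exact law for temperature-induced distortion. *arXiv:2607.18162*, 2026.

[2] T. Ishida, I. Yamane, N. Charoenphakdee, G. Niu, M. Sugiyama. Is the performance of my deep network too good to be true? A direct approach to estimating the Bayes error in binary classification. *ICLR*, 2023.

[3] R. Ushio, T. Ishida, M. Sugiyama. Practical estimation of the optimal classification error with soft labels and calibration. *arXiv:2505.20761*, 2025.

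[4] C. Guo, G. Pleiss, Y. Sun, K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

[5] P.-A. Mattei, B. Loureiro. The well-tempered classifier: Some elementary properties of temperature scaling. *arXiv:2602.14862*, 2026.

[6] B. Lakshminarayanan, A. Pritzel, C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*, 2017.

[7] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[8] M. Schmitt. Descartes' rule of signs for radial basis function neural networks. *Neural Computation*, 2002.

[9] R. Li. Certified minimax normal-scale mixtures for the logistic-normal integral. *arXiv:2611.32270*, 2026.

[10] A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

[11] P. Lezeau, M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. *arXiv:2607.08370*, 2026.

[12] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017. Numbering as in arXiv:1609.09494.

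[13] J. E. Moussa. Minimax rational approximation of the Fermi–Dirac distribution. *arXiv:1605.03085*, 2016.

[14] E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986.

[15] I. I. Hirschman, D. V. Widder. *The Convolution Transform*. Princeton University Press, 1955.

[16] G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.*, 24:312–324, 1922.

## A Proofs

**Proof of Lemma 1.** For $m=e^{-x}$ we have
$$\sigma(-m/T)=\tfrac12-\tfrac12\tanh\frac m{2T}=\tfrac12-\tfrac12\phi(u-x),$$
which gives the first identity. The second is the expansion
$$\tanh\frac{mt}2=\sum_{k\text{ odd}}\frac{4mt}{\pi^2k^2+m^2t^2}\tag{2}$$
at $m=\pi$ and $t=e^u$. For the last claim, translate $\nu$ into $[-\log R,0]$. Its positive and negative parts have equal mass, at most $1$. Adding the same atom to both makes them probability laws. $\square$

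**Proof of Lemma 2.** Set
$$\gamma=\frac{\varepsilon}{10},\qquad\sqrt\rho=\frac{\gamma}{16}e^{-\theta/\gamma},\qquad e^{C_1}=\max\Big\{\frac2\rho,\frac{80}{\theta\rho}\Big\},$$
and write $\tau=\theta\Omega$ and $\Lambda=\tau\rho$. Throughout, $\Omega/J$ is large in terms of $\theta$ and $\varepsilon$.

Divide $[C_1,\ \log(2^{J-1}\Omega/J)-C_1]$ into blocks of length $\rho$, discarding a remainder. It suffices to find, in each block $I$, at least $(1-\varepsilon)\rho\Omega/\pi$ intervals with disjoint interiors at whose endpoints $G$ has opposite signs and $|G|>e^{-\varepsilon\Omega}$.

*Choosing an echo.* Let $j_0\le J-1$ be the largest nonnegative integer with $I-j_0\log2\subset[C_1,\infty)$. Since $\rho e^{C_1}\ge2$, this shifted block contains $\log k_0$ for some odd $k_0$. If $j_0<J-1$, maximality gives $k_0\le2e^{C_1+1}$. If $j_0=J-1$, then $k_0\le e^{-C_1}\Omega/J$. In both cases, therefore,
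$$k_0\le e^{-C_1}\Omega/J\le\min\{\Lambda/(80J),\ \Omega/2\}.\tag{3}$$

Put $u_0=\log(2^{j_0}k_0)\in I$ and $s_{jk}=u_0-\log(2^jk)$, and define the entire function
$$H(z)=\sum_{j,k}k^{-1}\cos(\Omega s_{jk})\,e^{-\tau(z+s_{jk})^2}.$$
At the grid points $z_l=(l+\frac12)\pi/\Omega$,
$$G(u_0+z_l)=(-1)^lH(z_l).\tag{4}$$
The integers $k$ with $\log k$ in a given unit interval satisfy $\sum1/k\le2$. Since $\tau\ge1$, this gives
$$|H(z)|\le6J\,e^{\tau(\operatorname{Im}z)^2}.\tag{5}$$

*The echoes do not cancel.* Average $H(iy)e^{-\tau y^2}$ against the density $\rho^{-1}(1-|y|/\rho)$ on $[-\rho,\rho]$. The result is
$$\sum_{j,k}k^{-1}\cos(\Omega s_{jk})\,e^{-\tau s_{jk}^2}\Big(\frac{\sin\Lambda s_{jk}}{\Lambda s_{jk}}\Big)^2 .$$
The term $(j_0,k_0)$ equals $1/k_0$. Every other term has $s_{jk}\ne0$ and absolute value at most $k^{-1}\min\{1,(\Lambda s_{jk})^{-2}\}$. Fix $j$ and put $K=2^{j_0-j}k_0$, so that $s_{jk}=\log(K/k)$. Three cases cover these terms.

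- Terms with $|s_{jk}|\ge1$ contribute at most $4\sum_{l\ge1}(\Lambda l)^{-2}\le7/\Lambda^2$.
- Terms with $|s_{jk}|<1$ and $|k-K|\ge1$ have $1/k\le e/K$ and $|s_{jk}|\ge|k-K|/(eK)$. They contribute at most
$$\frac{2e}K\int_0^\infty\min\Big\{1,\Big(\frac{eK}{\Lambda x}\Big)^2\Big\}\,dx=\frac{4e^2}\Lambda.$$
- At most one odd $k$ has $0<|k-K|<1$. If one does, then $K$ is not an integer, so $j_0<j\le J-1$ and $k_0\le2e^{C_1+1}$. Moreover $e^{s_{jk}}$ is the ratio of $k_0$ to a different positive integer, so $|s_{jk}|\ge1/(2k_0)$. This term is at most $4k_0^2/\Lambda^2\le1/\Lambda$.

Summing over $j$, the other terms total at most $40J/\Lambda$, which is at most $1/(2k_0)$ by (3). Hence
$$\max_{|z|\le\rho}|H(z)|\ge\frac1{2k_0}\ge\frac1\Omega.\tag{6}$$

*The envelope is rarely small.* Let $d=\lceil\gamma\rho\Omega\rceil$ and $\eta=(\gamma/8)^d$. Let $p$ be the Taylor polynomial of $H$ at $0$ of order $d$, which has real coefficients. Cauchy's estimate on $|z|=\sqrt\rho$, together with (5), gives for $|z|\le\rho$
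$$|H-p|\le6Je^{\tau\rho}\rho^{d/2}\le6J\big(e^{\theta/\gamma}\sqrt\rho\big)^d=6J\,2^{-d}\eta\le\eta/2.\tag{7}$$

Call a grid point in $[-\rho,\rho]$ *bad* if $|p|\le\eta$ there. If there were $d+1$ bad points, Lagrange interpolation at them would give, for $|z|\le\rho$,
$$|p(z)|\le\eta\sum_{l=0}^d\frac{(2\rho\Omega/\pi)^d}{l!\,(d-l)!}=\eta\,\frac{(4\rho\Omega/\pi)^d}{d!}\le\eta\Big(\frac4\gamma\Big)^d=2^{-d}.$$
This contradicts (6) and (7), so at most $d$ points are bad. At every other grid point in $[-\rho,\rho]$, the function $H$ has the sign of $p$, and $|H|>\eta/2>e^{-\varepsilon\Omega}$. The last inequality holds because $\gamma\rho\log(8/\gamma)<\varepsilon$.

*Counting.* The interval $I-u_0\subset[-\rho,\rho]$ contains at least $\rho\Omega/\pi-2$ pairs of consecutive grid points. At most $2d$ pairs contain a bad point, and $p$ changes sign across at most $d$ pairs. By (4), each remaining pair gives an interval of the required kind. Since $3\gamma<\varepsilon/\pi$, their number is at least
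$$\rho\Omega/\pi-2-3d\ge(1-\varepsilon)\rho\Omega/\pi.\qquad\square$$

**Proof of Lemma 3.** Let $b(u)=e^{-\Omega u^2}\sin\Omega u$. For a constant $h\in(0,\frac12)$ chosen below, set
$$w_i=\frac{h(n+i)}{2n},\qquad x_i=\operatorname{artanh}w_i,\qquad q(w)=\prod_{i=1}^n(1-w_iw).$$
Then $|q|\le e^{2hn}$ on $|w|\le2$, and $q\ge e^{-2hn}$ on $[-1,1]$.

Substitute $\tanh u=\cos\vartheta$ for $\vartheta\in(0,\pi)$. Thus $\operatorname{sech}u=\sin\vartheta$ and $du/d\vartheta=-1/\sin\vartheta$. Consider
$$Y(\vartheta)=\frac{q(\cos\vartheta)\,b(u(\vartheta))}{\sin\vartheta},\qquad y_j=\frac2\pi\operatorname{Re}\int_0^\pi Y(\vartheta)e^{ij\vartheta}\,d\vartheta.$$
The Gaussian factor dominates every power of $\cosh u$. Hence $Y$ and $Y'$ vanish at both endpoints, and $|Y''|=O(\Omega^2e^{2hn})$. Two integrations by parts give
$$|y_j|=O(\Omega^2e^{2hn}j^{-2}).\tag{8}$$

*Coefficients with $j\ge n$.* Choose $a\in(0,\frac14)$ so that $|1/\sin\vartheta|\le1+\alpha/2$ on the disc $|\vartheta-\pi/2|\le2a$. The function $u$ is holomorphic there. Replace the segment $[\pi/2-a,\pi/2+a]$ of the path by the other three sides of the rectangle of height $a\alpha/9$ above it.

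At height $y$ on these sides we have $|\operatorname{Im}u|\le(1+\alpha/2)y$. For $j\ge n=(1+\alpha)\Omega$ it follows that
$$|b(u)e^{ij\vartheta}|\le\exp\Big(\Omega\big[-(\operatorname{Re}u)^2+\tfrac94y^2-\tfrac\alpha2y\big]\Big)\le\exp\Big(-\Omega\big[(\operatorname{Re}u)^2+\tfrac\alpha4y\big]\Big).$$
On the top side, $y=a\alpha/9$. On the vertical sides, $|\operatorname{Re}u|\ge a-\frac32y\ge a/2$. On the remaining real part of the path, $|u|\ge a$, so $|b(u)|\cosh u=O(e^{-a^2\Omega})$. With $5c=\min\{a^2/4,\ a\alpha^2/36\}$, we obtain
$$|y_j|=O(e^{2hn-5c\Omega})\qquad(j\ge n).\tag{9}$$

*Truncation.* Multiply the $\frac34$ power of (8) by the $\frac14$ power of (9) and sum. This gives
$$\sum_{j\ge n}|y_j|=O(\Omega^2e^{2hn-5c\Omega/4}).$$
The part of the cosine series of $Y$ with $j<n$ equals $p(\cos\vartheta)$, for a real polynomial $p$ of degree less than $n$. Fix $h\le c/64$ with $\operatorname{artanh}h<\eta$. Dividing by $q$ and using $n\le2\Omega$, we find for large $n$ that
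$$\Big|\frac{p(\tanh u)}{q(\tanh u)}-b(u)\cosh u\Big|\le e^{-c\Omega}.\tag{10}$$

*Partial fractions.* We have
$$\frac{p(w)}{q(w)}=\sum_i\frac{\tilde c_i}{1-w_iw},\qquad\tilde c_i=\frac{p(1/w_i)}{\prod_{l\ne i}(1-w_l/w_i)},\qquad\operatorname{sech}(u-x_i)=\frac{\operatorname{sech}u\,\operatorname{sech}x_i}{1-w_i\tanh u}.$$
With $c_i=\tilde c_i\cosh x_i$, the stated approximation is therefore (10) multiplied by $\operatorname{sech}u$.

By (10), $|p|\le e^{O(n)}$ on $[-1,1]$. Chebyshev's bound on polynomial growth then gives $|p(1/w_i)|\le(4/h)^ne^{O(n)}$. Finally,
$$\prod_{l\ne i}|1-w_l/w_i|\ge\frac{(i-1)!\,(n-i)!}{(2n)^{n-1}}\ge(4e)^{-n}.$$
Hence $\sum|c_i|\le e^{Cn}$. $\square$

**Proof of Theorem 1.** Choose $\alpha\in(0,1)$ with $\frac{1-\alpha}{\pi(1+\alpha)}>\frac1\pi-\varepsilon$, and apply Lemma 3 with $\eta=\frac12\log R$. Let $f(u)=\sum_ic_i\phi(u-x_i)$, and let $G$ be the function of Lemma 2 with $\theta=J=1$. By (1),
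$$\big|f(u)-\tfrac2\pi G(u)\big|\le e^{-c\Omega}\phi(u)\le e^{-c\Omega}.$$

Apply Lemma 2 with $\varepsilon'=\min\{\alpha,c/2\}$. For large $n$, it shows that $f$ has at least $(1/\pi-\varepsilon)n\log n+1$ reversals of size $\frac12e^{-\varepsilon'\Omega}$ in $[0,\log(2\Omega)]$. By the mean value theorem, $f'$ has at least $(1/\pi-\varepsilon)n\log n$ reversals of size $e^{-\varepsilon'\Omega}/\log(2\Omega)\ge e^{-n}$.

Let $B=e^{Cn}$ be the bound on $\sum|c_i|$ from Lemma 3, and put $s=e^{-2n}B^{-2}$. Let $\nu$ give mass $1/n$ to each point $x_i-sc_i$ and mass $-1/n$ to each point $x_i$. For large $n$ these points lie in an interval of length $\log R$. A translate of $\nu$ therefore comes from two $n$-point laws on $[1,R]$.

Since $\phi''$ is bounded, Taylor's formula gives, uniformly in $u$,
$$\tfrac12(\phi*\nu)(u)=\frac s{2n}\big(f'(u)+O(e^{-2n})\big).$$
Thus every reversal of $f'$ found above survives, with size $se^{-n}/(4n)=e^{-O(n)}$. $\square$

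**Proof of Proposition 1.** As a function of $t=1/T$, the difference of the curves vanishes at $t=0$. Its derivative is a combination of at most $2n$ real exponentials in $t^2$. It therefore vanishes identically or has at most $2n-1$ positive zeros. Rolle's theorem gives the claim. $\square$

**Proof of Theorem 2.** *Part (a).* We use the following consequence of [12, Corollary 3.2, the estimate after it, and Theorem 3.3]. For $a>1$ and an integer $d\ge1$, there is a real rational function $r$ of degree at most $d$ with
$$\frac{\sup_{[-a,-1]}|r|}{\inf_{[1,a]}|r|}\le4\exp\Big(-\frac{\pi^2d}{\log(4a)}\Big).$$

Put $t=1/T$. For $t\ge A$ both proxies lie in $(0,\delta]$, so only $t<A$ matters. The intervals $E=[0,A^2]$ and $F=[-\infty,-\pi^2/R^2]$ have cross-ratio $\Gamma=1+R^2A^2/\pi^2$. A real Möbius map sends them to $[-a,-1]$ and $[1,a]$, where $(a+1)^2/(4a)=\Gamma$ and hence $a\le4\Gamma$. Take
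$$d=\big\lceil\pi^{-2}\log(4/\delta)\log(16\Gamma)\big\rceil.$$
We obtain a real rational function $r=p/q$, in lowest terms and of degree at most $d$, with $|r(w)/r(s)|\le\delta$ for $w\in E$ and $s\in F$. In particular, $q$ has no zero on $E$.

For finite $s\in F$, the function
$$w\mapsto\frac1{w-s}\Big(1-\frac{r(w)}{r(s)}\Big)$$
is a polynomial of degree less than $d$ divided by $q(w)$. It approximates $1/(w-s)$ on $E$ with relative error at most $\delta$.

By (2), $\tanh(mt/2)/t$ is a positive combination of the functions $1/(t^2-s)$ with $s\in F$. Replace each of them by its approximant, sum, and integrate against $\frac12(Q-P)$. The series converges uniformly, within a finite-dimensional space. Since $\tanh\le1$, we get a real polynomial $p_1$ of degree less than $d$ with
$$\Big|\beta_P(1/t)-\beta_Q(1/t)-\frac{t\,p_1(t^2)}{q(t^2)}\Big|\le\delta\qquad(0<t\le A).$$
Each reversal of size $\delta$ forces a sign change of $p_1$, so there are at most $d-1$.

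*Part (b).* The upper bound is (a). For the lower bound, apply Theorem 1 with $\varepsilon=1/(2\pi)$ and $n=\lfloor A/C\rfloor$.

*Part (c).* The upper bound is again (a). For the lower bound, fix $\theta>0$ and $\varepsilon\in(0,1)$, and set
$$\kappa=\frac\pi2+\frac{\theta\pi^2}4,\qquad L=\sqrt{\frac{\kappa+2}\theta},\qquad\Omega=\frac A{\kappa+2\varepsilon},\qquad J=1+\Big\lfloor\frac{\log R-2L}{\log2}\Big\rfloor.$$
Eventually $J\ge1$, and $J=o(\Omega)$, so Lemma 2 applies. With $b$ and $G$ as in that lemma, define
$$v(x)=\tfrac12\big[b(x+i\pi/2)+b(x-i\pi/2)\big].$$
This function is real and odd. Its Fourier transform is $\cosh(\pi\xi/2)\,\hat b(\xi)$, and that of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$. Hence $\operatorname{sech}*v=\pi b$.

Also $|v(x)|\le e^{\kappa\Omega-\theta\Omega x^2}$. Once $\theta\Omega\ge\pi$, this gives
$$\int|v|\le e^{\kappa\Omega},\qquad\int_{|x|>L}|v|\le e^{-2\Omega}.$$

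Let $\nu$ have density
$$\frac1{Je^{\kappa\Omega}}\sum_{j=0}^{J-1}\big(v\mathbf 1_{[-L,L]}\big)(x-j\log2).$$
It has total mass zero and total variation at most $1$. Its support lies in an interval of length $2L+(J-1)\log2\le\log R$. By Lemma 1, a translate of $\nu$ comes from laws on $[1,R]$, and
$$\big|Je^{\kappa\Omega}\cdot\tfrac12\phi*\nu-G\big|\le Je^{-2\Omega}\le\tfrac12e^{-\varepsilon\Omega}.$$

The reversals supplied by Lemma 2 thus become reversals of $\frac12\phi*\nu$ of size $e^{-(\kappa+\varepsilon)\Omega}/(2J)$, which eventually exceeds $\delta$. Since $\log J=o(\log R)$, we have $\log(2^J\Omega/J)=(1+o(1))\log(RA)$. Therefore
$$\liminf\frac{V(\delta,R)}{A\log(RA)}\ge\frac{1-\varepsilon}{\pi(\kappa+2\varepsilon)}.$$
Letting $\theta$ and $\varepsilon$ tend to $0$ gives $2/\pi^2$. $\square$

**Proof of Theorem 3.** We may assume that the $m_i$ are distinct and that the $c_i$ are not all zero. Call the sum $f$. Constants in this proof depend only on $R$. Put $r=2\sqrt n$ and $x_0=10n\log(2+2R)$. We count zeros of $f$ in $(0,r]$, and zeros of $f'$ in $[x_0,\infty)$ and in $[r,x_0]$. By Rolle's theorem this suffices.

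*The range $(0,r]$.* By (2),
$$F(z):=\frac{f(z)}z=\sum_{k\text{ odd}}\frac{S(z/k)}{k^2},\qquad S(z)=\sum_i\frac{4c_im_i}{\pi^2+m_i^2z^2}=\frac{p(z^2)}{\prod_i(\pi^2+m_i^2z^2)},$$
where $p$ is nonzero and has degree less than $n$. Scale $f$ so that $\max_{[0,1]}|S|=1$, attained at $z_0\in[0,1]$. Then
$$|F(z_0)|\ge1-\sum_{k\ge3\text{ odd}}k^{-2}>\tfrac12.$$

On $[0,1]$ we have $|p|\le(\pi^2+R^2)^n$. The Bernstein–Walsh inequality then gives $|p(w)|\le C^n(1+|w|)^n$ on $\mathbb C$. Also
$$|\pi^2+m_i^2z^2|\ge(1+|z|^2)\,\frac{|\operatorname{Re}z|}{|z|}.$$
Hence $|S(z)|\le(C|z|/|\operatorname{Re}z|)^n$. This bound is invariant under dilation, so $|F(z)|$ is at most twice as large.

Apply Jensen's formula for meromorphic functions on a circle $|z-z_0|=\varrho$, with $\varrho\in[2r,3r]$ chosen to avoid zeros and poles. On this circle $|z|\le2\varrho$, and the mean of $\log|\operatorname{Re}z|$ is $\log(\varrho/2)$. The mean of $\log|F|$ is therefore at most $O(n)$. The poles are simple and lie among the points $\pm i\pi k/m_j$, so they contribute at most
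$$2n\sum_{k\ge1}\log^+\frac{\varrho R}{\pi k}\le\frac{2n\varrho R}\pi=O(n^{3/2}).$$
Each zero in $(0,r]$ contributes at least $\log2$. There are thus $O(n^{3/2})$ such zeros.

*The range $[x_0,\infty)$.* For $\operatorname{Re}z>0$,
$$f'(z)=\sum_{k\ge1}(-1)^{k-1}k\,g(kz),\qquad g(z)=2\sum_ic_im_ie^{-m_iz}.$$
Let $\mathcal L_j=\prod_{l\le j}(d/dz+m_l)$, and let $M(x)=\max_{0\le j<n}|\mathcal L_jg(x)|$. Newton's interpolation formula gives
$$g(x+s)=\sum_{j<n}\mathcal L_jg(x)\,e_j(s),$$
where $e_j(s)$ is the divided difference of $\mu\mapsto e^{\mu s}$ at $-m_1,\dots,-m_{j+1}$. In particular, $M(x)>0$.

The Hermite–Genocchi formula gives $|e_j(s)|\le(|s|^j/j!)\max_{1\le m\le R}e^{-m\operatorname{Re}s}$. Hence, for $0<\epsilon\le1$,
$$|g(x+s)|\le M(x)\,\epsilon^{-n}e^{\epsilon|s|}\max_{1\le m\le R}e^{-m\operatorname{Re}s}.\tag{11}$$

Let $x\ge x_0$, $|z-x|\le n$ and $k\ge2$. Then $s=kz-x$ satisfies $\operatorname{Re}s\ge0.4kx$ and $|s|\le1.25\operatorname{Re}s$. Using (11) with $\epsilon=\frac12$, we get
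$$|f'(z)-g(z)|\le2^nM(x)\sum_{k\ge2}ke^{-0.15kx}\le3\cdot2^ne^{-0.3x}M(x).$$
For holomorphic $\psi$ and $j<n$, Cauchy's estimates give
$$|\mathcal L_j\psi(x)|\le(1+R)^n\max_{|z-x|\le n}|\psi(z)|.\tag{12}$$
Apply this to $\psi=f'-g$. Since $3(2+2R)^ne^{-0.3x_0}<\frac12$, we obtain
$$\max_{j<n}|\mathcal L_jf'(x)|\ge M(x)/2\qquad(x\ge x_0).\tag{13}$$

Thus no nontrivial combination of the $n$ functions $\frac d{dt}\tanh(m_it/2)$ vanishes to order $n$ at a point of $[x_0,\infty)$. The same argument applies to the first $j$ functions, for each $j\le n$. All their leading Wronskians are therefore nonzero on $[x_0,\infty)$. By Pólya's criterion [16], a nontrivial combination of $n$ functions with this property has at most $n-1$ zeros on the interval. So $f'$ has at most $n-1$ zeros there.

*The range $[r,x_0]$.* Now scale $f$ so that $M(x_0)=1$. By (12) and (13), some $z_1$ with $|z_1-x_0|\le n$ has $|f'(z_1)|\ge\frac12(1+R)^{-n}$.

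For $\operatorname{Re}z\ge1$, apply (11) with $x=x_0$, $s=kz-x_0$ and $\epsilon=\operatorname{Re}z/(2|z|)$. Summing over $k$ gives
$$|f'(z)|\le e^{(R+1)x_0}\Big(\frac{2|z|}{\operatorname{Re}z}\Big)^n\sum_{k\ge1}ke^{-k/2}.$$
On the circle $z=x_0+(x_0-1)e^{i\vartheta}$ we have $|z|\le2x_0$ and $\operatorname{Re}z\ge(x_0-1)(1+\cos\vartheta)$. The mean of $\log^+|f'|$ on this circle is therefore $O(n)$.

Pass to the coordinate $\zeta=(z-x_0)/(x_0-1)$. The point $z_1$ becomes $\zeta_1$, with $|\zeta_1|\le1/9$. The Poisson kernel at $\zeta_1$ is at most $2$, and the Green function satisfies
$$\log\Big|\frac{1-\bar\zeta\zeta_1}{\zeta_1-\zeta}\Big|\ge\frac{(1-|\zeta|^2)(1-|\zeta_1|^2)}{2|1-\bar\zeta\zeta_1|^2}\ge\frac{1-|\zeta|}4.$$
The Poisson–Jensen formula now gives $\sum(1-|\zeta|)=O(n)$, where the sum runs over the zeros of $f'$ in the disc. A zero $t\in[r,x_0]$ contributes $(t-1)/(x_0-1)\ge\sqrt n/x_0$. Hence there are $O(n^{3/2})$ such zeros.

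Finally, for two $n$-point laws, $\beta_P(1/t)-\beta_Q(1/t)$ is a sum of the stated form with at most $2n$ terms. $\square$

**Proof of Corollary 1.** Take $P$ and $Q$ from Theorem 1. Use as logits the $n$ margins of $Q$ and the negatives of the $n$ margins of $P$. Then
$$\bar p_T-\tfrac12=\tfrac12\big(\beta_P(T)-\beta_Q(T)\big),$$
which gives the lower bound. The zeros of this analytic function are isolated, so each is a strict local maximum of the proxy $\frac12-|\bar p_T-\frac12|$. For arbitrary logits, $\bar p_T-\frac12=\frac1{4n}\sum_i\tanh(\ell_i/(2T))$, and Theorem 3 gives the upper bound. $\square$
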